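\documentclass[11pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{a4wide}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfq}{\mathsf{q}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{\large\bf On the limiting spectral distribution of a
high-dimensional scale mixture: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li and Yao identified the limiting eigenvalue distribution of the
sample covariance matrix of a high-dimensional scale mixture by
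appealing to Zhang's theorem on separable covariance matrices. We give
a short, self-contained proof of their theorem under its original
assumptions. At a negative spectral parameter, one matrix identity
shows that the trace of the resolvent determines a number close to
both an increasing and a decreasing function of the same scalar. This
number must then be close to the height at which the two graphs cross.
The observation replaces the stability analysis of the limiting
equations, and it needs no moments of the mixing distribution or of
the population spectrum.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\z\in\mathbb R^p$ have i.i.d.\ coordinates with mean zero and
variance one, let $w$ be a real random variable independent of $\z$,
and let $\T_p$ be a positive definite matrix. The vector
\[
  \x=w\T_p\z
\]
is called a {\em scale mixture}. Centered normal mixtures with
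proportional component covariance matrices are of this form, as are
multivariate $t$ distributions. For a sample $\x_1,\dots,\x_n$, put
\[
  B_n=\frac1n\sum_{i=1}^n\x_i\x_i',\qquad
  F_n=\frac1p\sum_{j=1}^p\delta_{\lambda_j},
\]
where $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $B_n$. The
common factor $w$ makes the coordinates of $\x$ so dependent that,
even for $\T_p=I$, the limit of $F_n$ is in general not the usual
Mar\v{c}enko--Pastur law. The main theorem of \citet{LY17}, their
Theorem~1, describes the limit by a system of three equations. It
places no restriction on the tails of $w$ or on the norm of $\T_p$.

Li and Yao deduce this result from Theorem~4.1.1 in the thesis of
\citet{Z06}, which covers general separable covariance matrices and
contains all the work. Several other routes are known, all descending
from \citet{MP67}, \citet{SB95} and \citet{S95}. \citet{EK09} treats
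elliptical data and their generalizations by concentration of measure.
\citet{MWY21} recover the theorem from a functional equation for
matrices with independent columns. \citet{O24} gives a more concise
proof for weighted sample covariance matrices under stronger
assumptions. \citet{D26} handles sums of separable models, with bounded
factors and six moments, by Gaussian integration by parts, universality
and a quantitative uniqueness theorem. Closest to the present paper in
spirit is the short proof of \citet{Y16}. It concerns the case $w=1$,
$\T_p=I$, where the limiting equation is a quadratic.

In the general case the resolvent method yields an approximate solution
of an implicit system, and one has to show that it is near the exact
solution. This is usually done by a priori bounds, followed by a
contraction or compactness argument. We avoid that step. Consider
\begin{equation}\label{eq:L}
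  L_n(s)=\int\frac{x}{x+s}\,dF_n(x)=1-\frac sp\tr(B_n+sI)^{-1},
  \qquad s>0 .
\end{equation}
Taking two traces of a single matrix identity gives
\[
  \E L_n(s)\approx f(u_n)\qquad\text{and}\qquad \E L_n(s)\approx g(u_n),
\]
where $f$ is increasing, $g$ is decreasing, and $u_n\ge0$ is a scalar.
Wherever $u_n$ may be, the height at which the graphs of $f$ and $g$
cross lies between $f(u_n)$ and $g(u_n)$. Hence $\E L_n(s)$ is close to
that height, and nothing needs to be known about $u_n$.

This bracketing argument is the contribution of the paper. With it, the
proof requires the variance of only one quadratic form. The entries of
$\z$ are neither truncated nor replaced by Gaussian variables, and
unbounded $w$ and $\T_p$ are handled without proving that the solution
depends continuously on the parameters. The only results used without
proof are McDiarmid's inequality and textbook facts from analysis.

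The remaining ingredients are borrowed. Leaving out one observation and
comparing the resolvent with that of a multiple of $\T_p^2$ goes back
to \citet{SB95} and \citet{S95}; see also \citet{BZ08}. We use
exchangeability as in \citet{Y16}. We work at a negative spectral
parameter and center at the mean leave-one-out trace as in
\citet{LC18}; monotonicity there is a familiar way to show that such
equations have only one root. Concentration through rank bounds appears
in \citet{GL09} and \citet{EK09}, and normal families of Stieltjes
transforms in \citet{HLN07}. The Cauchy--Schwarz proof of uniqueness is
the standard one \citep{Z06,PS09,CH14}.

Section~\ref{sec:main} states the theorem, a real-variable form of it,
and an extension to dependent coordinates. All proofs are in
Section~\ref{sec:proofs}. The central limit theorems and the tests of
\citet{LY17} are separate results and are not considered here.

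\section{Limit theory for the eigenvalues of $B_n$}\label{sec:main}

\subsection{The limiting spectral distribution}

Let $G$ be the law of $w^2$. The assumptions are those of \citet{LY17}.

\medskip
\noindent{\em Assumption} (a).\quad As $n\to\infty$, the dimension
$p=p(n)$ satisfies $c_n=p/n\to c\in(0,\infty)$.

\medskip
\noindent{\em Assumption} (b).\quad We have $\x_i=w_i\T_p\z_i$ with
$\z_i=(z_{i1},\dots,z_{ip})'$. The $w_i$ are i.i.d.\ copies of $w$. The
$z_{ij}$ are i.i.d., independent of $(w_i)$, with $\E z_{11}=0$,
$\E z_{11}^2=1$ and $\kappa=\E z_{11}^4<\infty$.

\medskip
\noindent{\em Assumption} (c).\quad The eigenvalue distribution $H_p$
of $\T_p^2$ has a weak limit $H$, which is a probability measure.

\medskip
The normalization $\tr\T_p^2=p$, which Li and Yao adopt for
identifiability, will not be needed. Write $\CC^+=\{z:\im z>0\}$. We
call $(G,H)$ {\em degenerate} if $G=\delta_0$ or $H=\delta_0$.

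\begin{theorem}[\citealp{LY17}]\label{th:lsd}
Under Assumptions (a)--(c), $F_n$ converges weakly, almost surely, to a
nonrandom probability measure $F$. There are analytic functions
$\sfp,\sfq$ on $\CC^+$ which, together with
$m(z)=\int(x-z)^{-1}dF(x)$, satisfy
\begin{equation}\label{eq:system}
\begin{cases}
 \displaystyle zm=-1+\int\frac{\sfp t}{1+c\sfp t}\,dG(t),\\[2mm]
 \displaystyle zm=-\int\frac{1}{1+\sfq t}\,dH(t),\\[2mm]
 zm=-1-z\sfp\sfq .
\end{cases}
\end{equation}
For each $z\in\CC^+$, this system has at most one solution
$(m,\sfp,\sfq)$ with
\begin{equation}\label{eq:set}
  -\frac{1-c}{z}+cm\in\CC^+,\qquad z\sfp\in\CC^+,\qquad \sfq\in\CC^+ .
\end{equation}
Unless $(G,H)$ is degenerate, the solution above satisfies
\eqref{eq:set}. In the degenerate case $F=\delta_0$ and $\sfp=\sfq=0$.
\end{theorem}

For a spherical mixture, $H=\delta_1$, the last two equations give
$\sfp=m$. The first then reads $z=-1/m+\int t(1+ctm)^{-1}dG(t)$.

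\subsection{The limit as a crossing point}

For $s>0$ and $u>0$ define
\begin{equation}\label{eq:fg}
  v(u)=\int\frac{t}{1+tu}\,dG(t),\qquad
  f(u)=\frac{u\,v(u)}{c},\qquad
  g(u)=\int\frac{t\,v(u)}{s+t\,v(u)}\,dH(t).
\end{equation}
The dependence of $g$ on $s$ is suppressed. The function $v$ is
nonincreasing and $v(u)\le1/u$. Thus $g$ is nonincreasing, while
$f(u)=c^{-1}\int tu(1+tu)^{-1}dG(t)$ is nondecreasing. Both are
continuous, and $f(0+)=0=g(\infty)$.

If $(G,H)$ is not degenerate, then $f$ is strictly increasing and $g$
is positive. The two graphs therefore cross at exactly one point
$u(s)>0$, and we set
\[
  \ell(s)=f(u(s))=g(u(s)).
\]
If $(G,H)$ is degenerate, then $g\equiv0$ and we set $\ell(s)=0$.

\begin{theorem}\label{th:real}
Under Assumptions (a)--(c), $F_n$ converges weakly, almost surely, to a
probability measure $F$ on $[0,\infty)$, which is determined by
\[
  \int\frac{x}{x+s}\,dF(x)=\ell(s),\qquad s>0 .
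\]
\end{theorem}

We prove Theorem~\ref{th:real} first and obtain Theorem~\ref{th:lsd} by
analytic continuation. The argument also works under the weak
concentration condition for quadratic forms used by \citet{BZ08} and
\citet{Y16}, in the following $L^1$ form. This extension is not needed
for the two theorems.

\begin{proposition}\label{prop:ext}
Theorems~\ref{th:lsd} and~\ref{th:real} remain true if the $\z_i$ in
Assumption (b) are i.i.d.\ copies, independent of $(w_i)$, of any
vector $\z\in\mathbb R^p$ with $\E\z\z'=I$ and
\[
  \varepsilon_p=\sup_{A=A',\ \|A\|\le1}\frac1p\E|\z'A\z-\tr A|\to0 .
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Two standard inequalities}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral
norm and $\|\cdot\|_1$ for the trace norm, so that
$|\tr(CA)|\le\|C\|\,\|A\|_1$. For nonnegative definite $A,B$ and $s>0$,
\begin{equation}\label{eq:rank}
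  \|(A+sI)^{-1}-(B+sI)^{-1}\|_1\le\frac{\rank(A-B)}{s}.
\end{equation}
Indeed, the difference lies between $-I/s$ and $I/s$, and it equals
$(A+sI)^{-1}(B-A)(B+sI)^{-1}$.

Let $\xi$ be a function of at most $n$ independent random vectors which
changes by at most $d$ when one of them is replaced. The inequality of
\citet{M89} and its integrated form state that
\begin{equation}\label{eq:mcd}
  P(|\xi-\E\xi|\ge r)\le2e^{-2r^2/(nd^2)}\quad(r>0),
  \qquad \Var\xi\le nd^2 .
\end{equation}

\subsection{A key lemma}

In this subsection $n$, $p$ and $s>0$ are fixed. Assumption (b) is in
force, but $\T_p$ need only be nonnegative definite. Put
\[
  \Sigma=\T_p^2,\qquad
  Q=\Bigl(\frac1n\sum_{i<n}\x_i\x_i'+sI\Bigr)^{-1},\qquad
  u_n=\frac1n\E\tr(\Sigma Q).
\]
Let $v_n,f_n,g_n$ be the functions \eqref{eq:fg} formed from $c_n$, the
law of $w^2$, and the eigenvalue distribution of $\Sigma$. When $w$ is
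bounded they are also defined at $u=0$.

\begin{lemma}\label{lem:key}
Suppose that $w^2\le K$ and $\|\Sigma\|\le K$, and let
\[
  \eta_n=\frac2p+\frac{K^4}{s^2}
  \Bigl\{\frac{\kappa(\kappa c_n+c_n+4)}{n}\Bigr\}^{1/2}.
\]
Then
\begin{equation}\label{eq:two}
  |\E L_n(s)-f_n(u_n)|\le\eta_n,\qquad |\E L_n(s)-g_n(u_n)|\le\eta_n .
\end{equation}
Consequently, for every $u>0$,
\begin{equation}\label{eq:bracket}
  \min\{f_n(u),g_n(u)\}-\eta_n\le\E L_n(s)\le
  \max\{f_n(u),g_n(u)\}+\eta_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $R=(B_n+sI)^{-1}$, $\y=\T_p\z_n$ and $\alpha=\y'Q\y/n$. Then $w_n$,
$\y$ and $Q$ are independent, $\alpha\ge0$, and $\E\alpha=u_n$. The
Sherman--Morrison formula gives $\x_n'R=\x_n'Q/(1+w_n^2\alpha)$. Using
exchangeability, and then integrating out $w_n$, we get
\[
  I-s\E R=\E(B_nR)=\E(\x_n\x_n'R)=\E\{v_n(\alpha)\,\y\y'Q\}.
\]
Since $\E(\y\y'Q)=\Sigma\E Q$, this can be written as
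\begin{equation}\label{eq:identity}
  I=\{sI+v_n(u_n)\Sigma\}\E Q+\Delta,
\end{equation}
where
\[
  \Delta=s\E(R-Q)+\E\bigl[\{v_n(\alpha)-v_n(u_n)\}\,\y\y'Q\bigr].
\]
Take the trace of \eqref{eq:identity}, first as it stands, and then
after multiplying on the left by $C=s\{sI+v_n(u_n)\Sigma\}^{-1}$. The
result is
\begin{equation}\label{eq:traces}
  1-\frac sp\tr\E Q
  =f_n(u_n)+\frac{\tr\Delta}{p}
  =g_n(u_n)+\frac{\tr(C\Delta)}{p}.
\end{equation}
By \eqref{eq:L} and \eqref{eq:rank}, the left side is within $1/p$ of
$\E L_n(s)$. As $\|C\|\le1$, the bounds \eqref{eq:two} follow once we
show that $\|\Delta\|_1\le p\eta_n-1$.

For a symmetric matrix $A=(a_{jk})$,
\[
  \Var(\z_n'A\z_n)=2\sum_{j\ne k}a_{jk}^2+(\kappa-1)\sum_ja_{jj}^2
  \le(\kappa+1)p\|A\|^2 .
\]
Apply this, given $Q$, to $A=\T_pQ\T_p$, whose norm is at most $K/s$.
By \eqref{eq:rank}, the conditional mean
$\E(\alpha\mid Q)=\tr(\Sigma Q)/n$ changes by at most $2K/(sn)$ when
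one observation is replaced. Hence \eqref{eq:mcd} gives
\[
  \Var\alpha=\E\Var(\alpha\mid Q)+\Var\E(\alpha\mid Q)
  \le\frac{K^2\{(\kappa+1)c_n+4\}}{s^2n}.
\]
Finally, $v_n$ is $K^2$-Lipschitz on $[0,\infty)$,
$\|\y\y'Q\|_1\le|\y|^2/s$, and $\E|\y|^4\le\kappa K^2p^2$. By
\eqref{eq:rank} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Delta}
  \|\Delta\|_1\le1+\frac1s\E\bigl\{|v_n(\alpha)-v_n(u_n)|\,|\y|^2\bigr\}
  \le1+\frac{K^3p}{s}(\kappa\Var\alpha)^{1/2}\le p\eta_n-1 .
\end{equation}
This proves \eqref{eq:two}.

Now let $u>0$. If $u\le u_n$, then monotonicity and \eqref{eq:two} give
\[
  f_n(u)-\eta_n\le f_n(u_n)-\eta_n\le\E L_n(s)
  \le g_n(u_n)+\eta_n\le g_n(u)+\eta_n .
\]
If $u\ge u_n$, the same chain holds with $f_n$ and $g_n$ interchanged.
In either case \eqref{eq:bracket} holds.
\end{proof}

\subsection{Proof of Theorem \ref{th:real}}\label{ssec:real}

{\em Convergence of the mean.} Fix $s>0$ and take $K=\log n$. Replace
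$w_i$ by zero if $w_i^2>K$, and replace by zero every eigenvalue of
$\T_p$ whose square exceeds $K$. Denote the resulting quantities by a
tilde. The data matrix
$\T_p(\z_1,\dots,\z_n)\operatorname{diag}(w_1,\dots,w_n)$ changes by a
matrix of rank at most
\[
  r_n=\#\{i\le n:w_i^2>K\}+pH_p(K,\infty),
\]
so $\rank(B_n-\widetilde B_n)\le2r_n$. By \eqref{eq:rank} and the
tightness of $(H_p)$,
\[
  \E|L_n(s)-\widetilde L_n(s)|
  \le\frac{2}{c_n}G(K,\infty)+2H_p(K,\infty)\to0 .
\]

From now on $u_n,v_n,f_n,g_n$ refer to the truncated model, to which
Lemma~\ref{lem:key} applies with $\eta_n\to0$. The law of
$\widetilde w^2$ and the eigenvalue distribution of $\widetilde\Sigma$
still converge weakly to $G$ and $H$. For fixed $u>0$ the function
$t\mapsto t/(1+tu)$ is bounded and continuous on $[0,\infty)$, so
$v_n(u)\to v(u)$ and $f_n(u)\to f(u)$. Likewise $g_n(u)\to g(u)$,
because $(t,v)\mapsto tv/(s+tv)$ is bounded and jointly continuous on
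$[0,\infty)^2$.

If $(G,H)$ is not degenerate, choose $u=u(s)$ in \eqref{eq:bracket}.
Both bounds then tend to $\ell(s)$. If it is degenerate,
\eqref{eq:bracket} gives $\limsup\E\widetilde L_n(s)\le f(u)$ for every
$u>0$, and we let $u\downarrow0$. In both cases
\begin{equation}\label{eq:mean}
  \lim\E L_n(s)=\lim\E\widetilde L_n(s)=\ell(s).
\end{equation}

\medskip\noindent
{\em Almost sure convergence.} By \eqref{eq:rank}, replacing one
observation changes $L_n(s)$ by at most $2/p$. So \eqref{eq:mcd},
\eqref{eq:mean} and the Borel--Cantelli lemma give $L_n(s)\to\ell(s)$
almost surely. On the event that this holds for all rational $s>0$,
every vague limit point $F$ of $(F_n)$ is carried by $[0,\infty)$ and
satisfies
\[
  \int\frac{s}{x+s}\,dF(x)=1-\ell(s)\qquad\text{for rational }s>0 .
\]
These values determine the Stieltjes transform of $F$, which is
analytic off $[0,\infty)$. Thus there is only one limit point, and it
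is nonrandom.

For every $u>0$ we have $\ell(s)\le\max\{f(u),g(u)\}$. Letting
$s\to\infty$ and then $u\downarrow0$ shows that $\ell(s)\to0$. Hence
$F$ has mass one and the convergence is weak. The formula for all $s>0$
now follows from $L_n(s)\to\ell(s)$. \qed

\subsection{Proof of Theorem \ref{th:lsd}}

The convergence of $F_n$ is Theorem~\ref{th:real}. The system
\eqref{eq:system} is equivalent to
\begin{equation}\label{eq:chain}
  1+zm=\int\frac{\sfp t}{1+c\sfp t}\,dG(t)
      =\int\frac{\sfq t}{1+\sfq t}\,dH(t)=-z\sfp\sfq .
\end{equation}
When $\sfp\sfq\ne0$, dividing by $\sfp$ and by $\sfq$ gives, with
$\zeta=cz\sfp$,
\begin{equation}\label{eq:fixed}
  \sfq=-\int\frac{t}{z+t\zeta}\,dG(t),\qquad
  \zeta=-c\int\frac{t}{1+t\sfq}\,dH(t).
\end{equation}
If $(G,H)$ is degenerate, then $F=\delta_0$ and $(-1/z,0,0)$ solves
\eqref{eq:chain}, while \eqref{eq:fixed} shows that no solution
satisfies \eqref{eq:set}. So assume that $(G,H)$ is not degenerate.

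\medskip\noindent
{\em Existence.} Let $\Omega=\CC\setminus[0,\infty)$ and
$D=\CC\setminus(-\infty,0]$. For the truncated model of
Section~\ref{ssec:real}, the function
\[
  U_n(z)=\frac1n\E\tr\Bigl\{\widetilde\Sigma
  \Bigl(\frac1n\sum_{i<n}\widetilde\x_i\widetilde\x_i'-zI\Bigr)^{-1}\Bigr\},
  \qquad z\in\Omega,
\]
is the Stieltjes transform of a finite positive measure on
$[0,\infty)$, and $U_n(-s)=u_n$. By \eqref{eq:two} and \eqref{eq:mean},
$f_n(u_n)\to f(u(s))$. The $f_n$ are nondecreasing and converge
pointwise to the strictly increasing function $f$. Therefore
$U_n(-s)\to u(s)$ for every $s>0$.

The bound $|U_n(z)|\le U_n(-1)\sup_{x\ge0}(x+1)/|x-z|$ shows that
$(U_n)$ is locally bounded on $\Omega$. By Vitali's theorem it
converges to an analytic function $U$ with $U(-s)=u(s)$. This limit
inherits the properties
\[
  U(\bar z)=\overline{U(z)},\qquad\text{and}\qquad
  \im U(z)\ge0,\quad\im\{zU(z)\}\ge0\quad\text{for }z\in\CC^+ .
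\]
By the open mapping theorem, either $U(\CC^+)\subset\CC^+$ or $U$ is a
positive constant. In both cases $U(\Omega)\subset D$.

For $u\in D$ and $t\ge0$ we have
$|t/(1+tu)|\le1/\operatorname{dist}(u,(-\infty,0])$. Hence the integral
of $t/(1+tu)$ against $G$ or $H$ is analytic in $u\in D$, and we may
define analytic functions on $\Omega$ by
\[
  \sfp(z)=\frac{U(z)}{c},\qquad
  \sfq(z)=-\frac{v(U(z))}{z}=-\int\frac{t}{z+tzU(z)}\,dG(t).
\]
The last expression shows that $\sfq$ maps $\CC^+$ into $\CC^+$. It is
also positive on the negative axis and commutes with conjugation, so
$\sfq(\Omega)\subset D$. All four members of \eqref{eq:chain} are
therefore analytic on $\Omega$. At $z=-s$ they equal $\ell(s)$,
$f(u(s))$, $g(u(s))$ and $f(u(s))$, respectively. These numbers
coincide, so \eqref{eq:chain} holds throughout $\Omega$.

Let $z\in\CC^+$. Since $\sfq\in\CC^+$, the second equation in
\eqref{eq:fixed} gives $\zeta\in\CC^+$. Then \eqref{eq:chain} gives
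\[
  -\frac{1-c}{z}+cm=\frac{c(1+zm)-1}{z}
  =-\int\frac{dG(t)}{z+t\zeta}\in\CC^+ .
\]
This verifies \eqref{eq:set}.

\medskip\noindent
{\em Uniqueness.} Fix $z\in\CC^+$ and take two solutions satisfying
\eqref{eq:set}, indexed by $j=1,2$. Put
\[
  a_j=\int\frac{t^2\,dG(t)}{|z+t\zeta_j|^2},\qquad
  b_j=c\int\frac{t^2\,dH(t)}{|1+t\sfq_j|^2}.
\]
Taking imaginary parts in \eqref{eq:fixed} gives
$\im\sfq_j>a_j\im\zeta_j$ and $\im\zeta_j=b_j\im\sfq_j$, whence
$a_jb_j<1$. Subtracting the equations \eqref{eq:fixed} for the two
solutions and applying the Cauchy--Schwarz inequality, we obtain
\[
  |\sfq_1-\sfq_2|\le(a_1a_2)^{1/2}|\zeta_1-\zeta_2|
  \le(a_1b_1a_2b_2)^{1/2}|\sfq_1-\sfq_2| .
\]
So $\sfq_1=\sfq_2$. Then $\sfp_1=\sfp_2$ by \eqref{eq:fixed}, and
$m_1=m_2$ by \eqref{eq:chain}. \qed

\subsection{Proof of Proposition \ref{prop:ext}}

Apart from $\E\z\z'=I$, the law of $\z$ entered only through the bound
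on the expectation in \eqref{eq:Delta}. Conditioning on $Q$ and using
\eqref{eq:mcd} as before, we now have
$\E|\alpha-u_n|\le(K/s)(c_n\varepsilon_p+2n^{-1/2})$. Since
$0\le v_n\le K$ and $\E\bigl||\z|^2-p\bigr|\le p\varepsilon_p$,
\[
  \E\bigl\{|v_n(\alpha)-v_n(u_n)|\,|\y|^2\bigr\}
  \le Kp\,\bigl(K^2\E|\alpha-u_n|+K\varepsilon_p\bigr).
\]
For fixed $s$ and $K\ge1$, Lemma~\ref{lem:key} thus holds with
$\eta_n=O\{K^4(\varepsilon_p+n^{-1/2})\}$. Taking
$K=(\varepsilon_p+n^{-1/2})^{-1/5}$ instead of $\log n$ gives
$K\to\infty$ and $\eta_n\to0$, and the rest of the proof is unchanged.
\qed

\end{document}
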